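# One Bit Replaces the State Gradient: Global Convergence of Parallel Stochastic Planning for Arbitrary World Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted planners treat the intermediate states of a plan as free variables, so a world model can be evaluated at all time steps at once. The GRASP planner of Psenka et al. (2026) adds noise to these states and discards their gradients, which are adversarial in learned models. It then relies on serial rollouts with full backpropagation to recover lookahead. We prove that one accept/reject bit per update can replace these rollouts. For every measurable world model with bounded outputs, the resulting planner converges from a noised straight line to the Boltzmann law of the lifted loss within $e^{O(\kappa)}+O(\log^3(T/\delta))$ parallel rounds. Here $T$ is the horizon, $\delta$ is the accuracy, and $\kappa$ is a signal-to-noise ratio. The bound involves no latent dimension or Lipschitz constant, and it assumes neither convexity nor controllability. We also show that adversarial states do not corrupt the sampled plans, and that every planner needs $e^{\Omega(\kappa)}$ model calls in the worst case, even with exact derivatives.

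## 1 Introduction

A world model lets an agent test a course of action before taking it. Most planners do this through rollouts, so even one evaluation of a $T$-step plan takes $T$ consecutive model calls. Lifted planners avoid this delay by guessing the intermediate states and penalizing the transitions that disagree with the model (Rybkin et al., 2021; Bounou and LeCun, 2026).

Psenka et al. (2026) identify two obstacles to lifting with learned models. The loss has local minima, such as paths through walls. In addition, a tiny change to an input state can produce almost any prediction. Their planner, GRASP, answers with state noise and a stop-gradient. They also prove that a loss whose minimizers are exactly the feasible plans cannot have a gradient independent of the state Jacobian. GRASP therefore returns periodically to serial backpropagation. Without that step, its reported Push-T success rate falls from 59.0% to 1.6%.

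This leaves a basic question open. Can a planner use only local, noisy updates, never differentiate in the state, and still converge globally in far fewer than $T$ rounds?

We show that it can, for every bounded model. We keep the GRASP state update as a proposal and pass it through a Metropolis test, which we call a *gate*. Gates of this kind are classical. Our contribution is the convergence theory, which has two main parts.

First, we prove a spectral gap that is independent of the horizon, the dimension, and the regularity of the model. The same proof covers lifted Langevin dynamics with exact gradients.

Second, we prove convergence in polylogarithmic depth. A gap alone gives only $O(T)$ rounds. The usual remedy, a log-Sobolev inequality, is false here because adversarial states form traps. We show that traps dissolve backward in time, and that the past learns little about the future because it receives only one bit per update.

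## 2 Problem formulation

Let $F:\mathbb R^n\times\mathcal A\to\mathbb R^n$ be a measurable world model, and let $\rho$ be a prior on a standard Borel action space $\mathcal A$. Fix a start $s_0$ and a goal $g$, and set $s_T=g$. The lifted loss of Psenka et al. is

$$
\mathcal L(\mathbf s,\mathbf a)=\sum_{t=0}^{T-1}\mathcal L_t(s_t,a_t),\qquad
\mathcal L_t(s,a)=\|F(s,a)-s_{t+1}\|^2+\gamma\|F(s,a)-g\|^2 .
$$

At noise level $\sigma$, its Boltzmann law is

$$
\pi(d\mathbf s,d\mathbf a)\propto e^{-\mathcal L(\mathbf s,\mathbf a)/2\sigma^2}\prod_{t=1}^{T-1}ds_t\prod_{t=0}^{T-1}\rho(da_t).
$$

This is the law of a noisy rollout reweighted by its cost, as in path-integral control (Kappen, 2005).

Our only assumption is that $s_0$, $g$, and all outputs of $F$ lie in a set of diameter $R$. A final normalization layer ensures this. The model may be discontinuous. We write

$$
\kappa=1+(1+\gamma)R^2/\sigma^2 .
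$$

Throughout, $C$ denotes an absolute constant that may change between statements.

## 3 Gating the dynamics for planning without state gradients

### 3.1 What the stop-gradient loses

Between its serial steps, GRASP updates $(a_0,s_1)$ using only these two variables, the goal, and the map $F(s_0,\cdot)$. Two models that agree at $s_0$ therefore give the same law for the first action, however many iterations are run. Some information must travel backward in time.

### 3.2 Gated state updates

> **Algorithm 1: gated planner** (step size $0<\eta\le 1/2$, running time $\tau$)
>
> 1. Draw $a_t\sim\rho$ for all $t$. For $1\le t<T$, draw $s_t\sim\mathcal N(m_t,\sigma^2I)$, where $m_t=(1-t/T)s_0+(t/T)g$. All draws are independent.
> 2. Give each *site* $t=0,\dots,T-1$ an independent rate-one Poisson clock. When clock $t$ rings:
>    - **Propose** $a'\sim\rho$ and $s'=s_t-2\eta\,(s_t-F(s_{t-1},a_{t-1}))+2\sigma\sqrt{\eta(1-\eta)}\,\xi$, with $\xi\sim\mathcal N(0,I)$. At $t=0$, keep $s'=s_0$.
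>    - **Gate:** replace $(s_t,a_t)$ by $(s',a')$ with probability $\min\{1,e^{(\mathcal L_t(s_t,a_t)-\mathcal L_t(s',a'))/2\sigma^2}\}$.
> 3. Return the plan at time $\tau$.

The state proposal is the GRASP update. It is reversible for $\mathcal N(F(s_{t-1},a_{t-1}),\sigma^2I)$, which accounts for the incoming residual. The gate accounts for $\mathcal L_t$, so the process is reversible for $\pi$. The impossibility theorem of Psenka et al. does not apply, since the update is not the gradient of a loss.

### 3.3 Parallelized planning

With predictions cached, each update makes one forward call. It waits only for earlier updates at its own site and the two adjacent sites. The expected number of dependency chains of $k$ updates is at most $T(3\tau)^k/k!\le T(3e\tau/k)^k$. Hence, with probability $1-\delta$, all updates fit into

$$
\lceil 17\tau+\log_2(T/\delta)\rceil \tag{1}
$$

rounds, each a batch of at most $T$ model calls.

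### 3.4 Sensitivity to adversarial states

Standard mixing arguments assume that transition densities have bounded ratios. For a typical noised state, the ratio between two possible predictions can be as large as $e^{\Theta(R\sqrt n/\sigma)}$. A state whose prediction aligns with the noise in its successor is then trapped.

Traps matter even in one dimension. Take $\sigma=1$, $\gamma=0$, $s_0=g=0$, and $F(s,a)=\mathbf 1\{s>b\}$ with $b=10\log T$. Run Algorithm 1 with $\eta=1/2$, but start each free state uniformly in $[b+1,b+2]$. Until its successor has moved, a free state moves at rate at most $2e^{-b}$. With high probability the states are released one at a time from the goal end, and mixing takes time $\Omega(T)$. The initial relative entropy is polynomial in $T$, so no modified log-Sobolev inequality holds uniformly in $T$ and $F$. The proof must use the initialization in Algorithm 1.

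## 4 Results

Our results address three questions:

1. How does convergence depend on the horizon, the dimension, and the roughness of the model?
2. Are the sampled plans valid when the model has adversarial examples?
3. Could a planner with access to derivatives do much better in the worst case?

### 4.1 Long-term planning and horizon scaling

**Theorem 1 (Horizon-free spectral gap).** *For every model as in Section 2, Algorithm 1 has spectral gap at least $\eta^2e^{-C\kappa}$. If $\rho=\mathcal N(0,\sigma^2I)$, then also*

$$
\operatorname{Var}_\pi f\le e^{C\kappa}\sigma^2\,\mathbb E_\pi\|\nabla f\|^2
$$

*for all bounded $C^1$ functions $f$ with bounded gradient.*

The second statement is a spectral gap for lifted Langevin dynamics. The first remains true if $\pi$-reversible action-gradient moves are added, since they only increase the Dirichlet form.

**Theorem 2 (Global convergence in polylogarithmic depth).** *For every model as in Section 2, let $\mu_\tau$ be the output law of Algorithm 1 with $\eta=1/2$. Then*

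$$
\mathrm{KL}(\mu_\tau\,\|\,\pi)\le T\exp(-\tau^{1/3})\qquad\text{for all }\tau\ge e^{C\kappa}.
$$

*By (1) and Pinsker's inequality, $O(e^{C\kappa}+\log^3(T/\delta))$ rounds give a sample within total variation $\delta$ of $\pi$.*

The table compares this with the closest guarantees we know for sampling such path laws.

| Method | Assumption | Dependence on the horizon |
|---|---|---|
| Langevin dynamics (Raginsky et al., 2017) | Smooth, dissipative loss | Worst-case bound exponential in $nT$ |
| Backward-sampling particle Gibbs (Karjalainen et al., 2023) | Densities bounded above and below | $O(\log T)$ serial passes of length $T$ |
| Parallel particle smoother (Corenflos et al., 2022) | Bounded weights | Logarithmic depth; the error bound needs $\mathrm{poly}(T)$ particles per step |
| Theorem 2 | Bounded outputs | $O(\log^3T)$ rounds; one state per step |

### 4.2 Soundness under adversarial examples

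Suppose $\mathcal A$ is finite, $\rho$ is uniform, and $F$ takes values in a finite codebook $\mathcal Z\ni s_0,g$. Let $F^*:\mathcal Z\times\mathcal A\to\mathcal Z$ be the true dynamics, under which $g$ is reachable in exactly $T$ steps. We require accuracy only under *random* noise: $F(s_0,\cdot)=F^*(s_0,\cdot)$, and

$$
\Pr[F(z+\sigma\xi,a)\ne F^*(z,a)]\le\varepsilon\le1/2\qquad\text{for all }z,a .
$$

Put $z_0=s_0$ and $z_{t+1}=F(s_t,a_t)$. Call step $t$ a *teleport* if $z_{t+1}\ne F^*(z_t,a_t)$.

In $\mathcal L/2\sigma^2$, replace the dense goal term by $\beta\mathcal J$, where $\beta>0$ and $\mathcal J=\sum_tc_t(z_{t+1})$ has arbitrary costs $c_t:\mathcal Z\to[0,1]$. Theorems 1 and 2 then hold with $\kappa=1+\beta+R^2/\sigma^2$. Let $\mathcal J^*$ be the least cost of a true trajectory that reaches $g$. Let $\Delta$ be the distance from $g$ to the nearest other codeword.

**Theorem 3 (Samples are plans).**

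*(a) With $\pi$-probability at least $1-2^{1-T}$,*

$$
\mathcal J\le\mathcal J^*+T\,\frac{\log(4|\mathcal A|)}{\beta}
\qquad\text{and}\qquad
\#\{\text{teleports}\}\le T\,\frac{\beta+\log(8|\mathcal A|)}{\log(1/\varepsilon)} .
$$

*(b) Suppose that $F^*$ can steer every codeword to every codeword in exactly $d\le T$ steps, and let $\Gamma=(2|\mathcal A|e^\beta)^d$. With $\pi$-probability at least $1-\Gamma(T\varepsilon+e^{-\Delta^2/2\sigma^2})$, there are no teleports and the sampled actions bring the true system to $g$.*

Minimizing the loss has no such guarantee. Redefine $F$ to equal $g$ along a sequence converging to each codeword. For $T\ge2$, the dynamics loss then has infimum zero for every action sequence, while $\varepsilon$ and $\pi$ are unchanged.

### 4.3 The price of low noise

**Theorem 4 (Exponential dependence on $\kappa$ is necessary).** *For each $T\ge2$, there is a family of smooth, $O(1)$-Lipschitz models with $n=T+1$, two actions, $\gamma=0$, and $R^2/\sigma^2=6400\,T$, with the following properties.*

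*(a) Each model has exactly one action sequence that reaches $g$, and $\pi$ gives it probability at least $0.99$.*

*(b) Any randomized planner that finds this sequence with probability at least $1/2$ on every model in the family needs $2^{T-1}-1$ queries. This holds even if each query returns all state derivatives of $F$.*

Thus no planner or sampler for $\pi$ can guarantee a cost of $\mathrm{poly}(n,T)\,e^{o(\kappa)}$.

Additional knowledge can lower this price. Suppose we have $N$ anchor states, such as encoded training data, and every output of $F$ is within $\sigma$ of one of them. Let the noisy transition restart from a random noised anchor with probability $\alpha$, which caps the dynamics penalty. For per-step costs in $[0,\beta]$, Theorem 2 holds for this modified target with $(Ne^\beta/\alpha)^{C}$ in place of $e^{C\kappa}$, up to a constant factor (Appendix A.1). For outputs on a fixed compact low-dimensional manifold, this is polynomial in $1/\sigma$.

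## 5 Related work

**Lifted planning** with learned models includes LatCo (Rybkin et al., 2021), GRASP (Psenka et al., 2026), and PALM (Bounou and LeCun, 2026). The convergence theorem for GRASP concerns linear dynamics, where its fixed point is a greedy rollout. We know of no earlier global convergence rate for these planners on general nonlinear models.

**Samplers for state-space models** have used single-site updates since Carlin et al. (1992). The proposal in Algorithm 1 is a preconditioned Crank–Nicolson move (Cotter et al., 2013). Besides the particle methods in the table, Singh et al. (2017) obtain horizon-stable rates for blocked particle Gibbs under strong mixing. We replace pointwise density bounds by moment bounds, which removes the dimension.

**One-dimensional spin systems** have volume-independent gaps when the interactions are bounded or suitably regular (Holley and Stroock, 1989; Zegarlinski, 1996; Menz and Nittka, 2013). Independence of the horizon is therefore expected in such settings. Our gap proof combines the martingale method (Lu and Yau, 1993; Chazottes et al., 2007) with a signed version of canonical-path splicing (Berger et al., 2005). Passing from local gaps to entropy through buffered blocks is also an established idea; see Capel et al. (2026) for a recent use. The healing of traps resembles the East model (Aldous and Diaconis, 2002).

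**Gaussian mixtures** with bounded means satisfy dimension-free Poincaré and log-Sobolev inequalities (Bardet et al., 2018; Chen et al., 2021). These results concern the law of one noised prediction. Theorem 1 gives a Poincaré inequality for a whole trajectory.

## 6 Limitations and future work

The constant $C$ is large, and $R/\sigma$ can be large for raw visual latents. Our bounds describe scaling and do not predict practical running times. We report no experiments.

Theorem 2 uses $\eta=1/2$ and redraws actions from the prior. Extending it to smaller steps and action-gradient proposals remains open, as does reducing $\log^3T$ to $\log T$.

Exact feasibility in Theorem 3(b) requires the absence of dead ends and $\varepsilon$ of order $1/(\Gamma T)$. If $\log(1/\varepsilon)$ is proportional to $\Delta^2/\sigma^2$, our round bound then becomes polynomial in $T$. That theorem establishes soundness of this planner. It does not improve on exhaustive search over short windows.

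## 7 Conclusion

Noisy lifted planning can converge globally without state gradients or serial rollouts. One backward bit per update suffices for every bounded world model, at a depth polylogarithmic in the horizon. The remaining exponential cost comes from the signal-to-noise ratio, and no planner avoids it in the worst case.

# Appendix

## A Theory

### A.1 A general chain model

Let $(X_t,\nu_t)$, $0\le t<T$, be standard Borel probability spaces, and let $X_{-1}$ and $X_T$ be single points. Norms and integrals in a site variable are taken with respect to $\nu_t$ unless stated otherwise. For positive measurable weights $w_t$, define

$$
\pi(dx)\propto\prod_{t=0}^{T}w_t(x_{t-1},x_t)\prod_{t=0}^{T-1}\nu_t(dx_t).
$$

For $M\ge2$ and $q\ge8$, our hypothesis is

$$
\|w_t(x,\cdot)\|_q\le M\quad\text{and}\quad\|1/w_t(x,\cdot)\|_q\le M\qquad\text{for all }t,x. \tag{H$_q$}
$$

It implies $\int w_t(x,\cdot)\in[1/M,M]$. Hence the density $K_t(x,\cdot)=w_t(x,\cdot)/\int w_t(x,\cdot)$ satisfies $\|K_t(x,\cdot)^{\pm1}\|_q\le M^2$.

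At rate one, site $t$ proposes $v$ from a kernel $Q_t(x_{t-1};x_t,dv)$. We assume this kernel is reversible for $K_t(x_{t-1},\cdot)\nu_t$ and has norm at most $1-\zeta$ on mean-zero $L^2$. The proposal is accepted with probability

$$
\alpha_t(x,v)=\min\{1,w_{t+1}(v,x_{t+1})/w_{t+1}(x_t,x_{t+1})\}.
$$

The process is reversible for $\pi$. Its Dirichlet form is $\mathcal E=\sum_t\mathcal E_t$, where

$$
\mathcal E_t(f)=\tfrac12\int\pi(dx)\,Q_t(x_{t-1};x_t,dv)\,\alpha_t(x,v)\,\big(f(x)-f(x_{<t},v,x_{>t})\big)^2 .
$$

Proposals are *fresh* if they are drawn directly from $K_t(x_{t-1},\cdot)\nu_t$. In that case $\zeta=1$.

**Algorithm 1.** Take $x_t=(s_t,a_t)$, $\nu_0=\delta_{s_0}\otimes\rho$, and $\nu_t=\mathcal N(m_t,\sigma^2I)\otimes\rho$ for $t\ge1$. Set $w_0=1$ and $w_T=e^{-(1+\gamma)\|F(x_{T-1})-g\|^2/2\sigma^2}$. For $0<t<T$, set

$$
w_t(x,(s,a))=e^{-\gamma\|F(x)-g\|^2/2\sigma^2}\,\frac{d\mathcal N(F(x),\sigma^2I)}{d\mathcal N(m_t,\sigma^2I)}(s).
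$$

Since $\|F(x)-m_t\|\le R$, the Gaussian ratio and its inverse have $L^q$ norm at most $e^{(q+1)R^2/2\sigma^2}$. So (H$_q$) holds with $M=e^{O(q\kappa)}$. The same is true for the costs of Section 4.2. The state proposal is an Ornstein–Uhlenbeck step with correlation $1-2\eta$, so $\zeta=2\eta$. Proposals are fresh when $\eta=1/2$.

**Anchors.** For $0<t<T$, let the state marginal of $\nu_t$ be the uniform mixture of the $N$ noised anchors. Let $K'$ be the density of $\mathcal N(F(x),\sigma^2I)$ with respect to it, and take $K_t=(1-\alpha)K'+\alpha\ge\alpha$. Bounding the mixture below by its nearest component gives $\|K'\|_q\le Ne^{q/2}$. With costs in $[0,\beta]$, (H$_q$) holds with $M=O_q(Ne^\beta/\alpha)$.

**Lemma 1 (Markov structure).** *Set $h_T=1$ and $h_{t-1}(x)=\int w_t(x,z)h_t(z)\,dz$. Under (H$_8$), the law $\pi$ is a Markov chain with transition densities $p_t(x,z)=w_t(x,z)h_t(z)/h_{t-1}(x)$, and*

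$$
\sup h_t\le M^4\inf h_t,\qquad M^{-5}\le p_t/w_t\le M^5,\qquad\|p_t(x,\cdot)^{\pm1}\|_8\le M^6 .
$$

*Each transition contracts oscillations of functions, and $L^1$ norms of mean-zero densities, by the factor $\theta=1-M^{-7}$.*

*Proof.* The formula for $p_t$ follows by integrating out the later sites. For the bound on $h_t$, use backward induction. Normalize so that $M^{-4}\le h_t\le1$, and put $m=\int h_t$. For $w=w_t(x,\cdot)$, Hölder's inequality gives

$$
\int wh_t\le Mm^{3/4},\qquad
m\le\Big(\int wh_t\Big)^{4/5}\Big(\int h_tw^{-4}\Big)^{1/5}\le\Big(M\int wh_t\Big)^{4/5}.
$$

Therefore $\sup h_{t-1}/\inf h_{t-1}\le M^2m^{-1/2}\le M^4$. The bounds on $p_t$ follow from $\int w\in[1/M,M]$.

Finally, let $\underline p=\min\{p_t(x,\cdot),p_t(x',\cdot)\}$. Cauchy–Schwarz gives $\int\underline p\ge1/\int\underline p^{-1}\ge1/(2M^6)\ge M^{-7}$. This overlap yields both contractions. ∎

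### A.2 Spectral gap

**Theorem 5 (General form of Theorem 1).** *There is an absolute constant $C_1\ge2$ such that (H$_8$) implies $\operatorname{Var}_\pi f\le M^{C_1}\zeta^{-2}\mathcal E(f)$ for all $f\in L^2(\pi)$.*

*Proof.* Write $\lesssim$ for inequality up to a factor $M^C$. By truncation, assume $f$ is bounded. Put $f_j=\mathbb E_\pi[f\mid x_{\le j}]$, so $f_T=f_{T-1}=f$. Kernels evaluated at a prefix use its last coordinate.

*Step 1: local energies.* For a prefix $y=x_{<j}$, draw $u\sim K_j(y,\cdot)\nu_j$ and $v\sim Q_j(y;u,\cdot)$. Write $\mathbb E_y$ for expectation over this pair. Define $\underline w=\min\{w_{j+1}(u,z),w_{j+1}(v,z)\}$ and

$$
D_j(y)=\int\mathbb E_y\big[\underline w\,(f_{j+1}(y,u,z)-f_{j+1}(y,v,z))^2\big]dz .
$$

Given $x_{\le j+1}$, the later sites depend only on $x_{j+1}$. Jensen's inequality and Lemma 1 therefore give $\mathbb E_\pi D_j\lesssim\mathcal E_j(f)$. Also $\int\underline w^{-2}dz\lesssim1$.

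*Step 2: detaching one site from its future.* Fix $t$, and let $\bar f_t(x_{\le t})=\int f_{t+1}(x_{\le t},z)\,dz$. Use $p_t\lesssim K_t$, then the gap of $Q_t$, then Cauchy–Schwarz in $z$. With $y=x_{<t}$, this gives

$$
\operatorname{Var}_\pi(\bar f_t\mid y)\lesssim\zeta^{-1}\mathbb E_y(\bar f_t(y,u)-\bar f_t(y,v))^2\lesssim\zeta^{-1}D_t(y). \tag{2}
$$

To control $f_t-\bar f_t$, define signed densities, which depend on $x_t$, by

$$
\phi_{t+1}=p_{t+1}(x_t,\cdot)-1,\qquad\phi_{j+1}(z)=\int\phi_j(u)p_{j+1}(u,z)\,du .
$$

They have mean zero. Lemma 1 and Minkowski's inequality give $\|\phi_j\|_1\le2\theta^{j-t-1}$ and $\|\phi_{j+1}\|_8\le M^6\|\phi_j\|_1$. Together with $\|\phi_{t+1}\|_8\lesssim1$, this gives $\|\phi_j\|_8\lesssim\theta^{j-t}$ for all $j>t$.

Put $\Psi_j(x_{<j})=\int\phi_j(u)f_j(x_{<j},u)\,du$. Then $\Psi_{t+1}=f_t-\bar f_t$. Also $\Psi_T=0$, because $X_T$ is a point.

*Step 3: each increment involves one site.* For $t<j<T$ and $y=x_{<j}$,

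$$
\Psi_j(y)-\mathbb E_\pi[\Psi_{j+1}\mid y]=\int\mathbb E_y[\psi_z(u)f_{j+1}(y,u,z)]\,dz, \tag{3}
$$

where

$$
\psi_z(u)=\frac{\phi_j(u)p_{j+1}(u,z)-p_j(y,u)\phi_{j+1}(z)}{K_j(y,u)} .
$$

For every $z$, we have $\mathbb E_y\psi_z(u)=\phi_{j+1}(z)-\phi_{j+1}(z)=0$. Since $p_j\lesssim K_j$,

$$
\int\mathbb E_y\psi_z(u)^4dz\lesssim\int\phi_j(u)^4K_j(y,u)^{-3}du+\|\phi_{j+1}\|_4^4\lesssim\theta^{4(j-t)} .
$$

Subtract the stationary projection from $Q_j^k$. The result has norm at most $(1-\zeta)^k$ on $L^2$ and at most $2$ on $L^\infty$. By Riesz–Thorin interpolation, its norm on $L^4$ is at most $\sqrt2(1-\zeta)^{k/2}$. Thus $U_z=\sum_{k\ge0}Q_j^k\psi_z$ satisfies $(I-Q_j)U_z=\psi_z$ and $\mathbb E_yU_z^4\le(3/\zeta)^4\mathbb E_y\psi_z^4$.

By reversibility, (3) equals

$$
\tfrac12\int\mathbb E_y\big[(U_z(u)-U_z(v))(f_{j+1}(y,u,z)-f_{j+1}(y,v,z))\big]dz .
$$

Two applications of Cauchy–Schwarz bound its square by

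$$
D_j(y)\Big(\int\mathbb E_y(U_z(u)-U_z(v))^4dz\Big)^{1/2}\Big(\int\mathbb E_y\underline w^{-2}dz\Big)^{1/2}\lesssim\zeta^{-2}\theta^{2(j-t)}D_j(y).
$$

*Step 4: summation.* Telescoping (3) and using (2),

$$
\big(\mathbb E_\pi\operatorname{Var}_\pi(f_t\mid x_{<t})\big)^{1/2}\lesssim\zeta^{-1}\sum_{j\ge t}\theta^{j-t}\mathcal E_j(f)^{1/2}.
$$

The squares of the left side sum to $\operatorname{Var}_\pi f$. Young's convolution inequality and $\sum_k\theta^k=M^7$ finish the proof. ∎

**The gradient inequality in Theorem 1.** If $\rho=\mathcal N(0,\sigma^2I)$, each $K_j(y,\cdot)\nu_j$ is Gaussian with covariance $\sigma^2I$. Let $P_r$ be its Ornstein–Uhlenbeck semigroup. Repeat the proof with

$$
D_j(y)=\sigma^2\int\mathbb E_y\big[w_{j+1}(u,z)\|\nabla_uf_{j+1}(y,u,z)\|^2\big]dz,\qquad U_z=\int_0^\infty P_r\psi_z\,dr .
$$

The Markov property gives $\nabla_uf_{j+1}=\mathbb E_\pi[\nabla_jf\mid x_{\le j+1}]$, so $\mathbb E_\pi D_j\lesssim\sigma^2\mathbb E_\pi\|\nabla_jf\|^2$. In (2), use the Gaussian Poincaré inequality.

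In (3), integration by parts gives $\sigma^2\int\mathbb E_y\langle\nabla U_z,\nabla_uf_{j+1}\rangle dz$. Mehler's formula gives $\sigma\|\nabla P_r\psi\|\le(e^{2r}-1)^{-1/2}(P_r\psi^2)^{1/2}$. Integrating in $r$ yields $\sigma^4\mathbb E_y\|\nabla U_z\|^4\le16\,\mathbb E_y\psi_z^4$. The remaining steps are unchanged, with $\zeta=1$ and $w_{j+1}(u,z)$ in place of $\underline w$. No derivative of $F$ occurs. ∎

### A.3 Convergence from the noised initialization

**Theorem 6 (General form of Theorem 2).** *Assume (H$_q$) with $q=800C_1$. Start from $\bigotimes_t\nu_t$, use fresh proposals, and let $\mu_r$ be the law at time $r$. Then $\mathrm{KL}(\mu_\tau\|\pi)\le Te^{-\tau^{1/3}}$ for all $\tau\ge M^C$.*

Fix $\tau$ and set

$$
\Theta=M\tau^{8/q},\qquad L=\lceil\tau^{0.4}\rceil,\qquad\ell=\lceil2M^7L\rceil,\qquad A=8L\Theta^2,\qquad J=\tau^{0.45}.
$$

For $C$ large enough, $\ell\le\tau^{0.41}$ and $A\le\tau^{0.42}$. All numerical comparisons below hold once $C$ is large enough.

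**Good links.** *Link $t$* is the pair $(x_{t-1},x_t)$. Call a pair $(x,z)$ *extreme* if $w_t(x,z)\notin[1/\Theta,\Theta]$. Call $z$ *tame* if $\nu_{t-1}\{x:(x,z)\text{ is extreme}\}\le\tau^{-4}$. A link is *good* if its right endpoint is tame and the pair is not extreme. Otherwise it is *bad*. Link $T$ is always good.

For each $x$, Markov's inequality bounds the $\nu_t$-measure of extreme partners by $2(M/\Theta)^q=2\tau^{-8}$. By Fubini and Markov, the non-tame points have measure at most $2\tau^{-4}$. Therefore:

- **(G1)** For every $x$, $\nu_t\{z:(x,z)\text{ is bad}\}\le4\tau^{-4}$.
- **(G2)** For every tame $z$, $\nu_{t-1}\{x:(x,z)\text{ is bad}\}\le\tau^{-4}$.

A proposal density has $L^2$ norm at most $M^2$. So a proposal falls in any one such set with probability at most $\epsilon_0=2M^2\tau^{-2}$.

**Lemma 2 (Traps are short-lived).** *Let $r\in[A,\tau]$.*

*(i) Any given $L$ consecutive links are all bad at time $r$ with probability at most $e^{-L}$.*

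*(ii) Any given site accepts no proposal during $(r-A,r]$ with probability at most $2e^{-L}$.*

*Proof.* Fix $t$, and let $I=\{t+1,\dots,\min(t+L,T)\}$. Let $Z$ count the initially bad links in $I$, plus all their changes from good to bad during $[0,\tau]$.

Reveal the initial sites from left to right. By (G1), each link is bad with conditional probability at most $\epsilon_0$. By (G1) and (G2), a good link turns bad at rate at most $2\epsilon_0$. Hence

$$
\mathbb Ee^{2Z}\le\exp\big((e^2-1)\epsilon_0L(1+2\tau)\big)\le e^L ,
$$

and $\Pr(Z\ge L)\le e^{-L}$. When $Z<L$, the set $I$ always contains a good link. This proves (i).

For (ii), let $j$ be the currently first good link in $I$. Call an update at site $j-1$ a *success* if it is accepted and leaves link $j-1$ good. With probability at least $1-2\epsilon_0$, the proposal makes both adjacent links good. It is then accepted with probability at least $\Theta^{-2}$. So successes have intensity $\lambda\ge1/(2\Theta^2)$ whenever $j$ exists.

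A success either updates site $t$ or repairs a bad link in $I$. There are at most $Z$ repairs. If $Z<L$ and site $t$ accepts nothing, the number $S$ of successes in $(r-A,r]$ is therefore less than $L$, while $\int_{r-A}^r\lambda\ge4L$. The exponential martingale for a counting process gives $\mathbb E\exp(-S+(1-e^{-1})\int\lambda)\le1$. So this event has probability at most $e^{L-4(1-e^{-1})L}\le e^{-L}$. Adding $\Pr(Z\ge L)$ proves (ii). ∎

Partition the sites into consecutive blocks of length $\ell$, with the last possibly shorter. For a block $B$ that starts at $t$, write $\mu_B$ and $\pi_B$ for the conditional laws of $x_B$ given $x_{<t}$ under $\mu_r$ and $\pi$. These have densities with respect to $\nu_B=\bigotimes_{j\in B}\nu_j$. Put $\Lambda=\log(d\mu_B/d\pi_B)$.

**Lemma 3 (The past receives few bits).** *For $r\in[A,\tau]$, we have $\mathbb E_{\mu_r}[\Lambda;\Lambda>J]\le\tau^2e^{-L}$.*

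*Proof.* Let $E_b=\{\Lambda>b\}$. For every $x_{<t}$, Cauchy–Schwarz and Lemma 1 bound the measure of the corresponding section of $E_b$ by

$$
e^{-b/2}\int e^{\Lambda/2}d\nu_B\le e^{-b/2}\Big(\int\prod_{j\in B}p_j^{-1}d\nu_B\Big)^{1/2}\le M^{3\ell}e^{-b/2}. \tag{4}
$$

Condition on the configuration at time $r-A$ and on all ring times in $(r-A,r]$. Generate proposals and gate decisions from independent random seeds. Choose one ring for each site of $B$, and let $\xi_B$ be the proposals made at those rings. Choose also a string $\omega$ with one bit for each ring at site $t-1$. This string is empty if $t=0$.

Let $Y^\omega$ be the configuration of the sites before $t$ at time $r$, when the gate decisions at site $t-1$ are forced to equal $\omega$. Proposals depend only on the left neighbor. So $Y^\omega$ is determined by the conditioning and the seeds of the sites before $t$.

Consider the modified law $\Pr'$ under which the chosen proposals are drawn from $\nu_B$, independently of all seeds. By (4),

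$$
\Pr{}'\big((Y^\omega,\xi_B)\in E_b\big)\le M^{3\ell}e^{-b/2}.
$$

The density $d\Pr/d\Pr'$ is a product of $|B|$ proposal densities. Integrating them in reverse time order bounds its second moment by $M^{4\ell}$. Cauchy–Schwarz then gives

$$
\Pr\big((Y^\omega,\xi_B)\in E_b\big)\le M^{4\ell}e^{-b/4}.
$$

Let $\mathcal R$ be the event that every site of $B$ accepts a proposal in $(r-A,r]$. On $\mathcal R$, the actual pair $(x_{<t},x_B)$ at time $r$ equals $(Y^\omega,\xi_B)$ for one of our choices. The ring counts are independent Poisson variables of mean $A$, so the expected number of choices is at most $e^AA^\ell$. Thus

$$
\Pr(\Lambda>b,\ \mathcal R)\le e^A(AM^4)^\ell e^{-b/4}.
$$

At $b=J$ this is at most $e^{-L}$. With Lemma 2(ii), we get $\Pr(\Lambda>J)\le(2\ell+1)e^{-L}$.

Now repeat the argument on $[0,r]$, counting each initial draw in $B$ as an extra accepted proposal with density $1$. The event $\mathcal R$ is then certain, and

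$$
\Pr(\Lambda>b)\le e^\tau((1+\tau)M^4)^\ell e^{-b/4}\le e^{2\tau-b/4}.
$$

Combining the two estimates,

$$
\mathbb E[\Lambda;\Lambda>J]\le12\tau\Pr(\Lambda>J)+\int_{12\tau}^\infty e^{2\tau-b/4}db\le\tau^2e^{-L}. \qquad∎
$$

Write $d_H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ for the squared Hellinger distance. Let $f=\sqrt{d\mu_r/d\pi}$.

**Lemma 4 (Local energy controls each block).** *For $r\in[A,\tau]$,*

$$
\mathbb E_{\mu_r}d_H^2(\mu_B,\pi_B)\le8(2\Theta)^{C_1}\sum_{t\le j<t+3\ell}\mathcal E_j(f)+4e^{-L}.
$$

*Proof.* Let $v$ be the last good link among $\{\min(t+2\ell+i,T):1\le i\le L\}$. By Lemma 2(i), it exists except with $\mu_r$-probability $e^{-L}$. Condition on $x_{<t}$, $v$, and $x_{\ge v}$. Let $\pi'$ and $\mu'$ be the resulting laws of the sites $t,\dots,v-1$ under $\pi$ and $\mu_r$.

Whether the later links are bad depends only on $x_{\ge v}$. So the only constraint on these sites is

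$$
x_{v-1}\in G=\{x:(x,x_v)\text{ is good}\}.
$$

By (G2), the set $G$ has probability at least $1/2$ under $\nu_{v-1}$ and under every proposal at site $v-1$.

Hence $\pi'$ is a chain model with $\nu_{v-1}$ conditioned on $G$ and with terminal weight $w_v(\cdot,x_v)\in[1/\Theta,\Theta]$. It satisfies (H$_8$) with constant $2\Theta$. Its fresh-proposal rates are at most twice the original rates. Theorem 5 gives

$$
\mathbb E_\pi[\operatorname{Var}_{\pi'}f;\ v\text{ exists}]\le2(2\Theta)^{C_1}\sum_{t\le j<t+3\ell}\mathcal E_j(f).
$$

Since $d\mu'/d\pi'=f^2/\pi'(f^2)$,

$$
d_H^2(\mu',\pi')=2-\frac{2\pi'(f)}{\sqrt{\pi'(f^2)}}\le\frac{2\operatorname{Var}_{\pi'}f}{\pi'(f^2)} .
$$

The conditioning variables have density $\pi'(f^2)$ under $\mu_r$ relative to $\pi$. Therefore

$$
\mathbb E_{\mu_r}[d_H^2(\mu',\pi');\ v\text{ exists}]\le4(2\Theta)^{C_1}\sum_{t\le j<t+3\ell}\mathcal E_j(f). \tag{5}
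$$

Next we compare the $B$-marginal $\pi'_B$ with $\pi_B$. They are equal if $v=T$. Otherwise, $\pi'$ is the law of these sites under $\pi(\cdot\mid x_{<t})$, tilted by

$$
\chi(x_{v-1})=w_v(x_{v-1},x_v)\mathbf 1_G(x_{v-1})/h_{v-1}(x_{v-1}).
$$

Lemma 1 gives $\sup\chi\le\Theta^2M^4\inf_G\chi$. Cauchy–Schwarz gives $\int_Gp_{v-1}(x,\cdot)\ge1/(4M^6)$ for every $x$. Thus $\mathbb E_\pi[\chi\mid x_{<t}]\ge\sup\chi/(4\Theta^2M^{10})$.

Site $v-1$ is at least $\ell$ steps beyond $B$, so $\mathbb E_\pi[\chi\mid x_B]$ has oscillation at most $\theta^\ell\sup\chi$. It follows that

$$
|d\pi'_B/d\pi_B-1|\le4\Theta^2M^{10}e^{-2L}\le e^{-L},
$$

and so $d_H^2(\pi'_B,\pi_B)\le e^{-L}$.

Finally, $\mu_B$ is a mixture of the $B$-marginals obtained from our conditioning, and $d_H^2$ is convex. When $v$ exists, data processing and the triangle inequality give $d_H^2(\mu'_B,\pi_B)\le2d_H^2(\mu',\pi')+2e^{-L}$. When it does not, use $d_H^2\le2$. Together with (5), this proves the lemma. ∎

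*Proof of Theorem 6.* Let $H(r)=\mathrm{KL}(\mu_r\|\pi)$. The function $2y^2\log y-y^2+1$ and its derivative vanish at $y=1$. Its second derivative is at most $4+2J$ for $y\le e^{J/2}$, so on that range it is at most $(J+2)(y-1)^2$. For $y\ge1$ it is at most $2y^2\log y$. Taking $y=e^{\Lambda/2}$ gives

$$
\mathbb E_{\mu_r}\mathrm{KL}(\mu_B\|\pi_B)\le(J+2)\,\mathbb E_{\mu_r}d_H^2(\mu_B,\pi_B)+\mathbb E_{\mu_r}[\Lambda;\Lambda>J].
$$

Sum over blocks using the chain rule. Each site appears in at most three of the sums in Lemma 4, and $(2\Theta)^{C_1}=(2M)^{C_1}\tau^{0.01}$. Lemmas 3 and 4 yield

$$
H(r)\le\sqrt\tau\,\mathcal E(f)+2T\tau^2e^{-L}\qquad\text{for }A\le r\le\tau .
$$

The generator is bounded and $d\mu_0/d\pi=\prod_tp_t^{-1}\in L^2(\pi)$, so the usual entropy dissipation identity applies. With the inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$, it gives $H'(r)\le-4\mathcal E(f)$. Jensen's inequality and Lemma 1 give $H(A)\le H(0)\le6T\log M$. By Grönwall's inequality,

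$$
H(\tau)\le6T(\log M)\,e^{-4(\tau-A)/\sqrt\tau}+2T\tau^2e^{-\tau^{0.4}}\le Te^{-\tau^{1/3}}. \qquad∎
$$

### A.4 Soundness of sampled plans

*Proof of Theorem 3.* Let $P_0$ be the law of a noisy rollout with uniform actions. Then

$$
d\pi=\mathsf Z^{-1}e^{-\beta\mathcal J-\|z_T-g\|^2/2\sigma^2}dP_0 .
$$

Under $P_0$, each step teleports with conditional probability at most $\varepsilon$. Following an optimal true trajectory gives $\mathsf Z\ge(2|\mathcal A|)^{-T}e^{-\beta\mathcal J^*}$.

For (a), it follows that

$$
\pi(\mathcal J>\mathcal J^*+u)\le e^{-\beta u}(2|\mathcal A|)^T,\qquad
\pi(\#\{\text{teleports}\}\ge k)\le2^T\varepsilon^k(2|\mathcal A|e^\beta)^T .
$$

At the stated thresholds, both bounds equal $2^{-T}$.

For (b), let $V_t(z)$ be the expected weight of steps $t,\dots,T-1$ under $P_0$, given $z_t=z$. The terminal penalty is included in the last step, and $V_T=1$. Weights are at most one, so $V_t^*=\max_zV_t(z)$ is nondecreasing in $t$.

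For $t\le T-d$, steer in $d$ steps to a maximizer of $V_{t+d}$, choosing $g$ if $t+d=T$. This shows that

$$
V_t(z)\ge\Gamma^{-1}V_{t+d}^*\ge\Gamma^{-1}V_{t+1}^* .
$$

For $t<T-d$, the $\pi$-probability of a teleport at step $t$, given $z_t$, is therefore at most $\varepsilon V_{t+1}^*/V_t(z_t)\le\Gamma\varepsilon$.

Given $z_{T-d}$, the paths that teleport in the last $d$ steps or miss $g$ have total weight at most $d\varepsilon+e^{-\Delta^2/2\sigma^2}$. The normalizer $V_{T-d}$ is at least $\Gamma^{-1}$. A union bound completes the proof. ∎

### A.5 A lower bound for every planner

*Proof of Theorem 4.* Let $n=T+1$ and $\lambda=20\sigma\sqrt T$. In the ball of radius $2\lambda$, choose a maximal $\lambda$-separated set containing $0$. By comparing volumes, it has at least $2^{T+1}$ points. Among its nonzero points, choose $g$ and a distinct point $z_b$ for each binary string $b$ of length less than $T$. Set $s_0=z_\varnothing$.

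Let $\chi:\mathbb R^n\to[0,1]$ be smooth and $O(1/\lambda)$-Lipschitz, equal to $1$ within radius $\lambda/4$ and to $0$ beyond radius $\lambda/3$. For a hidden string $b^*=(b',a^*)\in\{0,1\}^{T-1}\times\{0,1\}$, define

$$
F(s,a)=\sum_{|b|<T-1}\chi(s-z_b)\,z_{ba}+\chi(s-z_{b'})\,\mathbf 1\{a=a^*\}\,g .
$$

The supports are disjoint. So $F$ is $O(1)$-Lipschitz and its outputs lie in the ball, and we may take $R=4\lambda$. The sequence $b^*$ reaches $g$. Every other sequence ends at $0$.

For (a), a noisy rollout makes the same predictions as the noiseless one unless some noise vector has norm above $\lambda/4$. Since $\mathbb Ee^{\|\xi\|^2/4}=2^{n/2}$, this exception has probability at most $T2^{n/2}e^{-25T/4}\le1/2$. Ending at $0$ has weight at most $e^{-\lambda^2/2\sigma^2}=e^{-200T}$, and the normalizer is at least $2^{-T-1}$. Hence

$$
\pi(\mathbf a\ne b^*)\le2^{T+1}\big(T2^{(T+1)/2}e^{-25T/4}+e^{-200T}\big)\le0.01 .
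$$

For (b), let $F_0$ be the model with the final term removed. A query distinguishes $F$ from $F_0$, in value or in any derivative, for at most one choice of $b^*$. Fix the planner's randomness and run it against $F_0$ for $k$ queries. Its transcript is unchanged for all but $k$ choices of $b^*$, and its output is correct for at most one further choice. For uniform $b^*$, it succeeds with probability at most $(k+1)2^{-T}$. Success probability $1/2$ therefore requires $k\ge2^{T-1}-1$. ∎
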